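\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=2.5cm]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\pald}{\texttt{PaLD}}
\newcommand{\pannld}{\texttt{PaNNLD}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title[When strangers outvote friends]
{When strangers outvote friends:\\ a sharp inequality for partitioned local depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Partitioned local depth (\pald) clusters $n$ objects by linking the pairs whose cohesion
reaches a threshold $\tau$. Its scalable variant \pannld\ makes triplet comparisons only
along the $K$-nearest neighbor graph, and leaves the others to chance.
We ask how large $K$ must be before these comparisons can remove an edge of that graph.

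If the maximum degree is $\Delta$, the largest $n$ at which \pannld\ can remove an edge
has order $K^{1/\ln 2-1}\Delta^2$. Thus when $\Delta=O(K)$ it returns the components of
the neighbor graph unless $K=\Omega(n^{\ln 2/(1+\ln 2)})$.
The exponent comes from the inequality $(n-1)\tau\le\frac14\log_2 n$, which we prove for
every ranking system, with equality exactly for balanced binary hierarchies.
The inequality also shows that the Cantor distribution maximizes the frequency of
reciprocal nearest neighbors, in logarithmic average.
Finally, reciprocal neighbors in random subsets give unbiased estimates of cohesion,
and a near-linear time approximation to \pald\ clustering in fixed dimension.
\end{abstract}

\maketitle

{\small \textbf{MSC class:} Primary: 62H30; Secondary: 05C35, 60C05}

\vspace{.3in}
\begin{center}
\emph{Good fences make good neighbors.}
\end{center}
\hspace{3in} Robert Frost, \textit{Mending Wall}, 1914
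\vspace{.2in}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Friends and strangers}
Suppose each object of a finite set $S$ ranks the others by similarity to itself.
The \pald\ algorithm of Berenhaut, Moore and Melvin \cite{ber} turns these rankings into
cohesion scores, keeps the pairs whose scores reach a threshold, and reports the
connected components. Direct computation is cubic in $n:=|S|$.

Baron, Darling, Davis and Pettit \cite{bddp} designed \pannld\ for millions of objects.
Each object keeps its ranking of its neighbors in the $K$-nearest neighbor graph, and
ranks the remaining objects, the strangers, at random. Cohesion and threshold are averaged
over this randomization, and edges below the threshold are discarded.

Strangers far outnumber friends, which raises a question:
\begin{quote}
\textit{How large must $K$ be for \pannld\ to discard any edge at all?}
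\end{quote}
When all degrees are near $K$, strangers add about $\frac1{2n}\ln(n/K)$ to the cohesion of
every edge, but only half as much to the threshold. An edge can be discarded only if the
friends' share of the threshold makes up the difference. So we must find how large the
threshold of a ranking system can be. We solve this extremal problem, deduce the critical
size for \pannld, and give a replacement for stranger randomization which has no bias.

\subsection{Earlier work}
The concentration theorem \cite[Theorem 4.10]{bddp} bounds the fluctuation of randomized
cohesion about its mean. It does not compare that mean with the threshold, or with the
true cohesion. Moore \cite[Example 5.6]{moo} identifies the largest possible
\textit{single} cohesion score, a harmonic sum. Applied to each object, this gives
$(n-1)\tau\le\frac12\ln n$, and we know of no better bound in the literature.
The correct coefficient of $\ln n$ turns out to be $1/(4\ln 2)=0.3606\ldots$.

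Other approaches to the cost of \pald\ include:
\begin{itemize}
\item parallel algorithms, with cubic total work \cite{dev};
\item quadratic time queries, after cubic preprocessing \cite{fol};
\item rank-based linkage, a different clustering rule built on mutual friends \cite{dgl}.
\end{itemize}
We know of no earlier near-linear time algorithm which provably approximates the \pald\ clusters.

The probability that a sample point is the nearest neighbor of its nearest neighbor has been
studied since Clark and Evans \cite{cla}; see Schilling \cite{sch}. For uniform samples
its limit is $2/3$ on the line and $0.6215\ldots$ in the plane.
Corollary \ref{c:cantor} gives a sharp bound over all distributions and dissimilarities.

We borrow several ideas. Describing cohesion by the odd one out in each triple follows
\cite{moo,dgl}. Counting triples through degrees goes back to Goodman \cite{goo}.
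Estimating the size of a set from its first element in a random order is the method of
Cohen \cite{coh}. The form of our clustering guarantee follows Gan and Tao \cite{gan}.

\subsection{Outline of the paper}
Section \ref{s:setup} gives definitions and two examples. Section \ref{s:results} states
three theorems and two corollaries, which are proved in Sections
\ref{s:upper}--\ref{s:matchings}. A moment estimate is deferred to the Appendix.

\section{Conflict foci and the cluster threshold}\label{s:setup}

\subsection{Cohesion}
A \textbf{ranking system} on $S$ assigns to each $x$ a strict total order $\prec_x$ on $S$,
with $x$ first. It is \textbf{concordant} if one symmetric dissimilarity induces all the
orders. For $x\ne y$, the \textbf{conflict focus} and \textbf{half-focus} are\footnote{We
follow \cite{ber} and \cite[Table 1]{bddp}. The displayed formula for the half-focus in
\cite{bddp} differs from that table on cyclic triples, which do not occur in concordant systems.}
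\[
U_{x,y}:=\{z: z\prec_x y \text{ or } z\prec_y x\}\supseteq\{x,y\};\qquad
U_{x\|y}:=\{z\in U_{x,y}: x\prec_z y\}.
\]
Write $u_e=u_{x,y}:=|U_{x,y}|$ for $e=\{x,y\}$. We multiply the \textbf{cohesion} and
\textbf{threshold} of \cite{bddp} by $n-1$, so that they become
\[
c_{x,v}:=\sum_{y\ne x}\frac{1_{\{v\in U_{x\|y}\}}}{u_{x,y}};\qquad
T:=(n-1)\tau=\frac1{2n}\sum_x c_{x,x}=\frac1n\sum_{e\in\binom S2}\frac1{u_e}.
\]
Let $\Pi(t)$ be the partition of $S$ into components of the graph whose edges are the pairs
with $\min\{c_{x,v},c_{v,x}\}\ge t$. The output of \pald\ is $\Pi(T)$.
Throughout, $n\ge2$ and $H_n:=\sum_{j\le n}1/j$.

\begin{lem}\label{l:basic}
\begin{enumerate}
\item[(a)] In any triple, at most one point lies outside the focus of the other two.
\item[(b)] For $x\ne v$ we have $c_{x,v}\ge\sum_{y\notin U_{x,v}}1/u_{x,y}$, with equality in
concordant systems.
\end{enumerate}
\end{lem}

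\begin{proof}
If $z\notin U_{x,y}$, then $y\prec_x z$ and $x\prec_y z$, so $y\in U_{x,z}$ and $x\in U_{y,z}$.
This is (a). Likewise $y\notin U_{x,v}$ means $v\prec_x y$ and $x\prec_v y$, which gives
$v\in U_{x\|y}$. The only other way to have $v\in U_{x\|y}$ is the cycle
$y\prec_x v$, $x\prec_v y$, $v\prec_y x$, which concordance excludes.
\end{proof}

\subsection{Two examples on the real line}

\subsubsection{Geometric progression: }\label{s:geometric}
Take $x_i:=3^i$ for $1\le i\le n$. For $i<j$, the focus of $\{x_i,x_j\}$ is
$\{x_1,\ldots,x_j\}$. Hence
\begin{equation}\label{e:geometric}
T=\frac1n\sum_{j\le n}\frac{j-1}{j}=1-\frac{H_n}{n};\qquad
c_{x_i,x_j}=c_{x_j,x_i}=H_n-H_j.
\end{equation}
So \pald\ finds one cluster of $(1/e+o(1))n$ points, and all other points are singletons.

\subsubsection{Balanced binary hierarchy: }\label{s:dyadic}
Call a ranking system \textbf{dyadic} if $S$ can be identified with $\{0,1\}^h$ so that
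$U_{x,y}$ consists of the words beginning with the longest common prefix of $x$ and $y$.
Each $x$ then has $2^{j-1}$ partners $y$ with $u_{x,y}=2^j$, for $1\le j\le h$, so $T=h/4$.

Let $\Lambda_s$ consist of the first $s$ non-negative integers whose base 4 digits are all
0 or 1. No element is the midpoint of two others, so there are no ties.
The $2^j$ such integers which share all but their last $j$ digits form a \textit{run}.
Its diameter $(4^j-1)/3$ is less than its distance to any other such integer.
Therefore the focus of a pair from opposite halves of a complete run is that run, and
$\Lambda_{2^h}$ is dyadic.

In general $\Lambda_s$ splits into complete runs, whose sizes $2^j$ are the terms of the
binary expansion of $s$. With $h:=\lfloor\log_2 s\rfloor$, these terms satisfy
$\sum 2^j(h-j)\le 2^{h+1}\le 2s$. Counting only pairs within runs gives
\begin{equation}\label{e:lambda}
T(\Lambda_s)\ \ge\ \frac1{4s}\sum j\,2^j\ \ge\ \frac{h-2}4\ \ge\ \frac{\log_2 s-3}{4}.
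\end{equation}

\subsection{Stranger randomization}
We recall the construction of \cite[Section 4]{bddp}. The \textbf{friends} of $x$ are the
$K_x\ge2$ other objects which it ranks first. A pair is \textbf{promoted} if either member
is a friend of the other, and \textbf{relegated} otherwise. In the graph $(S,\PP)$ of
promoted pairs, let $\PP_x$ be the set of neighbors of $x$, let $d_x:=|\PP_x|$, and let
$\bar d$ be the mean degree. When every $K_x=K$, this is the $K$-nearest neighbor graph,
and $\bar d\le 2K$.

Give the relegated pairs independent Uniform$(0,1)$ labels $\eta_{x,y}$. In the
\textbf{randomized system}, $x$ ranks itself first, then $\PP_x$ in the original order, and
then the remaining $y$ in increasing order of $\eta_{x,y}$. Let $\hat c_{x,v}$ and $\hat T$
be the expected cohesion and threshold of this system.

\begin{defn}
\pannld\ \textbf{retains} $\{x,v\}\in\PP$ if $\min\{\hat c_{x,v},\hat c_{v,x}\}\ge\hat T$, and
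\textbf{discards} it otherwise. It returns the components of the graph of retained pairs.
\end{defn}

The randomized focus of a relegated pair $\{x,y\}$ contains
$\{x,y\}\cup\PP_x\cup\PP_y$, whose size $m_{x,y}$ satisfies
\begin{equation}\label{e:range}
d_x+2\le m_{x,y}\le d_x+d_y+2.
\end{equation}
Given $\eta_{x,y}=1-t$, each other point lies outside the focus with probability $t^2$,
independently. So the expectation of $1/u_{x,y}$ is a function $\phi_n(m_{x,y})$, as observed
in \cite{bddp}. Appendix \ref{s:appendix} shows that
\begin{equation}\label{e:phi}
\frac1{2n}\ln\frac{4n}{m}\ \le\ \phi_n(m)\ \le\
\frac1{n-1}\Big(1+\frac12\ln\frac{n-1}{m-1}\Big),\qquad 2\le m\le n.
\end{equation}

\section{Main results}\label{s:results}

\subsection{Range of the threshold}

\begin{thm}[EXTREMAL THRESHOLDS]\label{t:extremal}
Consider any ranking system on $S$.
\begin{enumerate}
\item[(a)] Every graph $(S,E)$ satisfies
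\[
\sum_{e\in E}\frac1{u_e}\ \le\ \frac14\sum_{x\in S}\log_2\big(1+\deg_E(x)\big).
\]
\item[(b)] $T\le\frac14\log_2 n$, with equality if and only if the system is dyadic.
\item[(c)] If the system is concordant, then $T\ge 1-H_n/n$.
\end{enumerate}
\end{thm}

By (\ref{e:geometric}), the bound (c) is attained for every $n$. By (\ref{e:lambda}), the
bound (b) is attained to within $3/4$ for every $n$.\footnote{Corollary 3.4 of \cite{bddp}
asserts that $n\tau$ is the mean local depth. That mean is always $1/2$
\cite[Theorem 4]{bfl}, so the examples show the assertion to be incorrect.
The \pannld\ threshold \cite[Corollary 4.8]{bddp} does not rely on it, and equals
$\hat T/(n-1)$.}

\begin{cor}[RECIPROCAL NEIGHBORS]\label{c:cantor}
Let $X_1,X_2,\ldots$ be i.i.d.\ in any space, with a measurable dissimilarity $\sigma$, not
necessarily symmetric, such that $\sigma(X_1,X_2)\ne\sigma(X_1,X_3)$ almost surely.
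Let $p_m$ be the probability that, among $X_1,\ldots,X_m$, the point $X_1$ is the nearest
neighbor of its nearest neighbor. Then
\[
\sum_{m=2}^n\frac{p_m}{m-1}\le\frac12\log_2 n+1,
\qquad\text{and so}\qquad
\liminf_{m\to\infty} p_m\le\frac1{2\ln2}=0.7213\ldots
\]
For the middle-thirds Cantor distribution on $\R$, the sum is at least $\frac12\log_2 n-\frac32$.
\end{cor}

\subsection{Critical size for PaNNLD}
Put $\gamma:=1/\ln 2-1=0.4426\ldots$.

\begin{thm}[CRITICAL SIZE]\label{t:critical}
\begin{enumerate}
\item[(a)] For every ranking system, \pannld\ retains the promoted pair $\{x,v\}$ whenever
\[
n\ \ge\ 2(\bar d+1)^{\gamma}\big(\max\{d_x,d_v\}+\bar d+2\big)^2.
\]
In particular, if the $K$-nearest neighbor graph has maximum degree $\Delta$, and
$n\ge 8(2K+1)^\gamma(\Delta+1)^2$, then \pannld\ discards nothing.
\item[(b)] There are absolute constants $a>0$ and $\Delta_0$ with the following property.
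Whenever $2\le K\le\Delta$ and $\Delta\ge\Delta_0$, some concordant system on
$n\ge aK^\gamma\Delta^2$ points has a $K$-nearest neighbor graph of maximum degree $\Delta$,
one of whose components is split by \pannld.
\end{enumerate}
\end{thm}

\textbf{Remarks:}
\begin{enumerate}
\item In $\R^d$ the in-degree of the $K$-nearest neighbor digraph is at most $K$ times the
kissing number \cite{mil}, so $\Delta=O(K)$ for fixed $d$. Whenever $\Delta=O(K)$, nothing is
discarded until $K$ has order $n^{1/(2+\gamma)}=n^{0.409\ldots}$. Part (b), with $\Delta=K$,
shows that this exponent is sharp. At that point the budget $nK^2$ of \cite{bddp}
has order $n^{1.818\ldots}$.
\item Take $K=16$ and $n\ge10^6$. Part (a) applies to every pair whose degrees are at most
$290$. In $\R^3$ no degree exceeds $13K=208$. So on \textit{every} such data set in $\R^3$,
\pannld\ returns the components of the 16-nearest neighbor graph.
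\item \pald\ does not share this behavior. In Section \ref{s:geometric}, the neighbor graph is
connected and $\Delta\le2K$. For fixed $K$ and large $n$, \pannld\ returns one cluster, whereas
\pald\ leaves about $63\%$ of the points as singletons.
\end{enumerate}

\subsection{Promoting reciprocal pairs instead}
Call $\{x,y\}$ \textbf{reciprocal} in $B\subseteq S$ if each is the other's nearest neighbor
within $B$. Equivalently, $B\cap U_{x,y}=\{x,y\}$. The reciprocal pairs of $B$ form a matching.

\begin{defn}\label{d:round}
A \textbf{round} consists of three steps, with independent random choices.
\begin{enumerate}
\item[(1)] Choose $m\in\{2,\ldots,n\}$ with probability $1/((m-1)H_{n-1})$.
\item[(2)] List $S$ in uniformly random order. Starting at a uniformly random position in
$\{1,\ldots,m\}$, cut off as many consecutive blocks of size $m$ as fit.
\item[(3)] Output the matching $M$ of all pairs which are reciprocal in a block.
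\end{enumerate}
\end{defn}

Run $J$ independent rounds, with outputs $M_1,\ldots,M_J$. Let $N_{x,v}$ count the rounds in
which $x$ has a partner $y$ with $v\in U_{x\|y}$, and put $\bar N:=\frac1n\sum_i|M_i|$.
\textbf{Accept} $\{x,v\}$ if $\min\{N_{x,v},N_{v,x}\}\ge\bar N$.

\begin{thm}[RANDOM MATCHINGS]\label{t:matchings}
Consider any ranking system with $n\ge3$.
\begin{enumerate}
\item[(a)] $\p[e\in M]=1/(H_{n-1}u_e)$ for every pair $e$. Hence $N_{x,v}$ is
Binomial$(J,c_{x,v}/H_{n-1})$, and $\E[\bar N]=JT/H_{n-1}$.
\item[(b)] Let $0<\varepsilon\le1$ and $J\ge144\,\varepsilon^{-2}H_{n-1}\ln n$. With probability at
least $1-1/n$, every pair with $\min\{c_{x,v},c_{v,x}\}\ge(1+\varepsilon)T$ is accepted, and no
pair with $\min\{c_{x,v},c_{v,x}\}\le(1-\varepsilon)T$ is accepted.
\end{enumerate}
\end{thm}

Like \pannld, this method needs a nearest neighbor subroutine, here for step (3).
After that, each pair is tested with at most $6J$ triplet comparisons. All edges of the
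$K$-nearest neighbor graph therefore cost at most $6nKJ$ comparisons, however large its
maximum degree. In Euclidean space we can also approximate the full \pald\ partition.

\begin{cor}[NEAR-LINEAR CLUSTERING]\label{c:clustering}
For each $d$ there is a constant $\lambda$ with the following property. Let $S\subset\R^d$ be
given by coordinates, with $n\ge3$ and no ties, and let $0<\varepsilon\le1$.
In time $O_d(\varepsilon^{-2}n\log^3 n)$ one can compute a partition which, with probability at
least $1-1/n$, is refined by $\Pi((1+\varepsilon)T)$ and refines $\Pi((1-\varepsilon)T-\lambda)$.
If $\Phi$ is the ratio of the largest to the smallest distance in $S$, then
\begin{equation}\label{e:spread}
T\ge\frac{(\ln n)^2}{2\lambda(\log_2\Phi+2)}.
\end{equation}
\end{cor}

When $\Phi$ is polynomial in $n$, it follows that $T=\Theta(\log n)$, so $\lambda=o(T)$.

\section{Proving the upper bound on the threshold}\label{s:upper}

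This section uses no property of the foci other than Lemma \ref{l:basic}(a).

\subsection{Counting triples in two nested graphs}

\begin{lem}\label{l:twographs}
Let $G\subseteq G'\subseteq\binom S2$. Then
\[
\sum_x(1+\deg_G(x))(1+\deg_{G'}(x))\ \le\ n+2\sum_{e\in G}u_e+\sum_{e\in G'}u_e.
\]
If $G=G'$ and equality holds, then $G$ is a disjoint union of cliques, and each clique contains
the foci of its edges.
\end{lem}

\begin{proof}
For a triple of points, let $i\le j\le 3$ be its numbers of edges in $G$ and in $G'$.
The sum $\sum_x\deg_G(x)\deg_{G'}(x)$ counts choices of $e\in G$, $e'\in G'$, and a common end
point. There are $2|G|$ choices with $e=e'$, and each triple supplies $i(j-1)$ with $e\ne e'$.
So the left side equals
\[
n+4|G|+2|G'|+\sum_{\text{triples}}i(j-1).
\]
Next, $u_e-2$ counts the triples containing $e$ whose third point lies in the focus of $e$.
By Lemma \ref{l:basic}(a), a triple is counted by all but at most one of its edges.
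So the right side is at least
\[
n+4|G|+2|G'|+\sum_{\text{triples}}\big(2(i-1)_++(j-1)_+\big).
\]
It remains to check that $i(j-1)\le2(i-1)_++(j-1)_+$. This is clear for $i=0$, and for $i\ge1$
it says $(i-1)(3-j)\ge0$.

Suppose equality holds with $G=G'$. No triple has $i=2$, so $G$ is a disjoint union of cliques.
A triple with $i=1$ cannot be counted by its edge, which gives the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{t:extremal}(a)}
Put $W:=\sum_{e\in E}1/u_e$. For real $t\ge1$ define
\[
E_t:=\{e\in E:u_e\le t\};\qquad D_x(t):=1+\deg_{E_t}(x);\qquad Q(t):=\sum_{e\in E_t}u_e.
\]
In a dyadic system with $E=\binom S2$, the ratio $D_x(t)/t$ oscillates with period $\ln2$ in
$\ln t$. We integrate it over one period:
\[
F_x(k):=\int_k^{2k}\frac{D_x(t)}{t^2}\,dt,\qquad k\ge1.
\]

\noindent\textbf{Second moment: }
For $s\le t$, Lemma \ref{l:twographs} gives $\sum_xD_x(s)D_x(t)\le n+2Q(s)+Q(t)$.
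Multiply by $2s^{-2}t^{-2}$, and integrate over $k\le s\le t\le2k$:
\begin{align}
\sum_xF_x(k)^2&\le\frac n{4k^2}
+2\int_k^{2k}\frac{Q(t)}{t^2}
\Big[2\Big(\frac1t-\frac1{2k}\Big)+\Big(\frac1k-\frac1t\Big)\Big]dt\notag\\
&=\frac n{4k^2}+2\int_k^{2k}\frac{Q(t)}{t^3}\,dt.\label{e:second}
\end{align}

\noindent\textbf{First moment: }
Since $\sum_xD_x(t)=n+2|E_t|$,
\begin{equation}\label{e:first}
\sum_xF_x(k)=\frac n{2k}+2\int_k^{2k}\frac{|E_t|}{t^2}\,dt.
\end{equation}

\noindent\textbf{Summing over scales: }
The set $E_t$ is empty for $t<2$. Integrating edge by edge gives
\[
\int_2^\infty\frac{|E_t|}{t^2}\,dt=W;\qquad\int_2^\infty\frac{Q(t)}{t^3}\,dt=\frac W2.
\]
For $t\ge2$, the set of $k\ge1$ with $k\le t\le2k$ has measure $\ln2$ under $dk/k$.
Against $dk/k$ on $[1,\infty)$, the right side of (\ref{e:first}) therefore integrates to
$n/2+2W\ln2$, and that of (\ref{e:second}) to $n/8+W\ln2$. Subtracting,
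\begin{equation}\label{e:difference}
\frac{3n}8+W\ln2\ \le\ \sum_x\int_1^\infty F_x(k)\big(1-F_x(k)\big)\frac{dk}k.
\end{equation}

\noindent\textbf{Conclusion: }
Fix $x$, and put $N:=1+\deg_E(x)$. For $k\le N$, use $F(1-F)\le\frac14$.
For $k\ge N$ we have $F_x(k)\le N/(2k)\le\frac12$, and $F(1-F)$ increases on $[0,\frac12]$.
So the integral belonging to $x$ in (\ref{e:difference}) is at most
\[
\frac14\ln N+\int_N^\infty\Big(\frac N{2k}-\frac{N^2}{4k^2}\Big)\frac{dk}k=\frac14\ln N+\frac38.
\]
The terms $3/8$ cancel, leaving $W\ln2\le\frac14\sum_x\ln(1+\deg_E(x))$.\qed

\subsection{Proof of Theorem \ref{t:extremal}(b)}
Take $E=\binom S2$ to obtain the inequality. Section \ref{s:dyadic} shows that dyadic systems
attain it.

Conversely, suppose equality holds. By continuity, (\ref{e:second}) is an equality for all
$k\ge1$, and $F_x=\frac12$ on $[1,n]$ for all $x$. Differentiating $F_x$, and using right
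continuity of $D_x$, gives $D_x(2k)=2D_x(k)$ for $1\le k<n$. Since $D_x=1$ on $[1,2)$,
\[
D_x(t)=2^{\lfloor\log_2t\rfloor},\qquad1\le t<2n.
\]
As $D_x(n)=n$, we have $n=2^h$, and every $u_e$ is a power of two.

For $0\le j\le h$, the graph $E_t$ is constant on $[2^j,2^{j+1})$. Equality in
(\ref{e:second}) at $k=2^j$ is thus equality in Lemma \ref{l:twographs} for $G=G'=E_{2^j}$.
Hence $E_{2^j}$ partitions $S$ into cliques of size $2^j$. These partitions are nested, and
identify $S$ with $\{0,1\}^h$. If the smallest such clique containing $x$ and $y$ has size
$2^j$, then $u_{x,y}=2^j$. That clique contains $U_{x,y}$, so it equals $U_{x,y}$.\qed

\section{Averaging over random subsets}\label{s:subsets}

\subsection{Focus sizes in terms of reciprocal pairs}
Let $B_m$ be a uniformly random $m$-element subset of $S$. Let $\pi_m(e)$ be the probability
that the pair $e$ lies in $B_m$ and is reciprocal there.

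\begin{lem}\label{l:identity}
Every pair $e$ satisfies
\[
\frac1{u_e}=\sum_{m=2}^n\frac{n-m+1}{m(m-1)}\,\pi_m(e).
\]
\end{lem}

\begin{proof}
Write $e=\{x,y\}$, and let $q_m$ be the probability that a uniformly random $(m-2)$-subset of
$S\setminus e$ avoids $U_{x,y}$. Then $\pi_m(e)=\frac{m(m-1)}{n(n-1)}q_m$.

In a uniformly random listing of $S$, the point $y$ comes first among $U_{x,y}$ with
probability $1/u_e$. For this to happen with $y$ at position $m-1$, we need $y$ at that
position, $x$ later, and the first $m-2$ entries outside $U_{x,y}$. The probability is
$\frac1n\cdot\frac{n-m+1}{n-1}\cdot q_m$. Sum over $m$.
\end{proof}

The expected fraction of points of $B_m$ lying in a reciprocal pair is
$r_m:=\frac2m\sum_e\pi_m(e)$. Summing Lemma \ref{l:identity} over $e$ gives
\begin{equation}\label{e:reciprocity}
2T=\sum_{m=2}^n\Big(\frac1{m-1}-\frac1n\Big)r_m.
\end{equation}

\subsection{Proof of Theorem \ref{t:extremal}(c)}
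In a concordant system, a least dissimilar pair of $B_m$ is reciprocal. So $r_m\ge2/m$, and
(\ref{e:reciprocity}) gives
\[
T\ge\sum_{m=2}^n\Big(\frac1{m(m-1)}-\frac1{nm}\Big)=1-\frac{H_n}n.\qed
\]

\subsection{Proof of Corollary \ref{c:cantor}}
Apply (\ref{e:reciprocity}) to the ranking system on $X_1,\ldots,X_n$. Since $\E[r_m]=p_m$,
\[
2\E[T]\le\sum_{m=2}^n\frac{p_m}{m-1}\le2\E[T]+1.
\]
Theorem \ref{t:extremal}(b) now gives the upper bound.

Under the Cantor distribution, $X_1$ and $X_2$ share exactly $j\ge0$ initial ternary digits
with probability $2^{-j-1}$. In that case $|X_1-X_2|\le3^{-j}$, so every point of their focus
shares those digits. The focus has conditional mean size at most $2+(n-2)2^{-j}$.
By Jensen's inequality,
\[
2\E[T]\ge\frac12\sum_{j\ge0}\frac{n-1}{n-2+2^{j+1}}
\ge\frac12\sum_{j:\,2^{j+1}\le n}\Big(1-\frac{2^{j+1}}n\Big)
\ge\frac{\lfloor\log_2n\rfloor-2}2.\qed
\]

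\section{Proving the critical size for stranger randomization}\label{s:critical}

All foci in this section belong to the randomized system. By (\ref{e:range}) and (\ref{e:phi}),
the relegated pairs at $x$ have total expected weight
\begin{equation}\label{e:strangersum}
\sum_{y\notin\PP_x\cup\{x\}}\phi_n(m_{x,y})\le1+\frac12\ln\frac n{d_x+1}.
\end{equation}

\subsection{Proof of Theorem \ref{t:critical}(a)}
\noindent\textbf{Threshold: }
Bound the promoted pairs by Theorem \ref{t:extremal}(a), with $E=\PP$, and the relegated pairs
by (\ref{e:strangersum}). By concavity of the logarithm,
\begin{equation}\label{e:thresholdbound}
4\hat T\le\frac1n\sum_x\Big(\log_2(d_x+1)+2+\ln\frac n{d_x+1}\Big)
\le2+\ln n+\gamma\ln(\bar d+1).
\end{equation}

\noindent\textbf{Cohesion: }
Put $\delta:=\max\{d_x,d_v\}$, $\ell:=\delta+\bar d+2$, and $z:=\delta/n$. Since $\bar d\ge2$,
the hypothesis gives $z\le\delta/(2(\delta+4)^2)\le1/32$.

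The set $Y:=S\setminus(\PP_x\cup\PP_v)$ contains neither $x$ nor $v$, and has size $\theta n$
with $\theta\ge1-2z$. Promoted pairs precede relegated ones, so $Y$ is disjoint from $U_{x,v}$
for every $\eta$. By (\ref{e:range}), the mean of $m_{x,y}$ over $y\in Y$ is at most
$\delta+2+\bar d/\theta\le\ell/\theta$. Lemma \ref{l:basic}(b), the lower bound in
(\ref{e:phi}), and Jensen's inequality give
\[
2\hat c_{x,v}\ge2\sum_{y\in Y}\phi_n(m_{x,y})\ge\theta\ln\frac{4n\theta}{\ell}
\ge\ln\frac{4n}\ell-(1-\theta)\Big(1+\ln\frac{4n}\ell\Big),
\]
where the last step uses $\theta\ln\theta\ge\theta-1$. The subtracted term is at most
$2z(1+\ln(4/z))$. This increases with $z$, so it is at most $(1+\ln128)/16<1/2$.

\noindent\textbf{Conclusion: }
Together with (\ref{e:thresholdbound}), we obtain
\[
4(\hat c_{x,v}-\hat T)\ge\ln\frac{16n}{\ell^2(\bar d+1)^\gamma}-3\ge\ln32-3>0.
\]
The same bound holds for $\hat c_{v,x}$. The particular case follows from
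$\bar d\le\min\{2K,\Delta\}$.\qed

\subsection{Proof of Theorem \ref{t:critical}(b)}
Put $s:=K+1$ and $\nu:=\Delta+1\ge s$. Let $S$ be the disjoint union of $b$ copies of
$\Lambda_s$ and one set $\{x_0,\ldots,x_\Delta\}$. On the last set use the dissimilarity $i+j$
between $x_i$ and $x_j$, so each point ranks the others by index, as in the star of
\cite[Section 5.5]{bddp}. Between different parts, use distinct symmetric dissimilarities
larger than all those within parts. For $\Delta$ large we may choose $b\ge2$ so that
$n=\nu+bs$ satisfies
\[
e^{-10}s^\gamma\nu^2\le n\le e^{-9}s^\gamma\nu^2.
\]
In the $K$-nearest neighbor graph, each copy of $\Lambda_s$ is a clique and a component.
The neighbors of $x_\Delta$ are $x_0,\ldots,x_{K-1}$, each of which has the maximum degree $\Delta$.

\noindent\textbf{Cohesion: }
Fix $i<K$. For $y\in\PP_{x_i}\setminus\{x_\Delta\}$, the points $x_i$ and $y$ rank each other
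ahead of $x_\Delta$. So no promoted pair contributes to $\hat c_{x_i,x_\Delta}$, and
(\ref{e:strangersum}) gives
\[
4\hat c_{x_i,x_\Delta}\le4+2\ln(n/\nu).
\]

\noindent\textbf{Threshold: }
Put $\theta:=1-2\nu/n$, which is positive for large $\Delta$. By (\ref{e:lambda}), pairs inside
copies of $\Lambda_s$ contribute at least $\theta^2\log_2s-3$ to $4\hat T$. There are at least
$\theta^2n^2/2$ pairs between different copies, each with $m_{x,y}=2s$. By (\ref{e:phi}), these
contribute at least $\theta^2\ln(n/s)$. Hence
\[
4\hat T\ge\theta^2\ln(ns^\gamma)-3\ge\ln(ns^\gamma)-3-\frac{4\nu}n\ln(ns^\gamma).
\]
Since $ns^\gamma\le\nu^3$, the last term is at most $12e^{10}(\ln\nu)/\nu$. This is below 1 once
$\Delta$ exceeds an absolute constant.

\noindent\textbf{Conclusion: }
We have $4(\hat T-\hat c_{x_i,x_\Delta})\ge\ln(s^\gamma\nu^2/n)-8\ge1$. Every edge at $x_\Delta$
is discarded, which splits its component. Take $a:=e^{-10}$.\qed

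\section{Random matchings and near-linear clustering}\label{s:matchings}

\subsection{Proof of Theorem \ref{t:matchings}}
Write $H:=H_{n-1}$. Given $m$, each of the $n-m+1$ intervals of $m$ consecutive positions is a
block with probability $1/m$, and independently holds a uniformly random $m$-subset of $S$.
Blocks are disjoint, so Lemma \ref{l:identity} gives
\[
\p[e\in M]=\sum_{m=2}^n\frac1{(m-1)H}\cdot\frac{n-m+1}m\,\pi_m(e)=\frac1{Hu_e}.
\]
For $Y\subseteq S\setminus\{x\}$, put $w(x,Y):=\sum_{y\in Y}1/u_{x,y}$, and let $N(x,Y)$ count
the rounds which match $x$ into $Y$. As $x$ has at most one partner per round, $N(x,Y)$ is
Binomial$(J,w(x,Y)/H)$. The choice $Y=\{y:v\in U_{x\|y}\}$ completes (a).
The same choice in the next Lemma proves (b).

\begin{lem}\label{l:tests}
Fix at most $n(n-1)$ pairs $(x,Y)$, and take $\varepsilon$ and $J$ as in
Theorem \ref{t:matchings}(b). With probability at least $1-1/n$, all of them satisfy
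\[
w(x,Y)\ge(1+\varepsilon)T\ \Rightarrow\ N(x,Y)\ge\bar N\ \Rightarrow\ w(x,Y)>(1-\varepsilon)T.
\]
\end{lem}

\begin{proof}
For a sum $Z$ of independent $[0,1]$-valued variables, the Chernoff bounds state that
\[
\p[Z\le\E Z-t]\le e^{-t^2/(2\E Z)};\qquad \p[Z\ge\E Z+t]\le e^{-t^2/(2\E Z+2t/3)}.
\]
Put $\mu:=JT/H$ and $t:=\varepsilon\mu/2$. Each of the following events has probability at most
$e^{-\varepsilon^2\mu/16}$:
\begin{enumerate}
\item[(i)] $\bar N\ge\mu+t$;
\item[(ii)] $\bar N\le\mu-t$;
\item[(iii)] $N(x,Y)\le\mu+t$, for a given pair with $w(x,Y)\ge(1+\varepsilon)T$;
\item[(iv)] $N(x,Y)\ge\mu-t$, for a given pair with $w(x,Y)\le(1-\varepsilon)T$.
\end{enumerate}
For (iii) and (iv), compare with binomials of means $\mu+2t\le2\mu$ and $\mu-2t$.
There are at most $n^2$ such events, and both implications hold if none occurs.
Since $u_e\le n$, we have $T\ge(n-1)/(2n)\ge1/3$, and so $\varepsilon^2\mu/16\ge3\ln n$.
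\end{proof}

\subsection{Proof of Corollary \ref{c:clustering}}
We use the following result of Callahan and Kosaraju \cite{cal}. For $m$ points of $\R^d$,
one can compute in time $O_d(m\log m)$ all nearest neighbors, and also a
\textit{well-separated pair decomposition}. This is a binary tree whose leaves are the points,
with $O_d(m)$ pairs $\{A,B\}$ of leaf sets of subtrees. Any two points lie on opposite sides of
some pair, and in each pair both diameters are at most half the distance between $A$ and $B$.

Choose $\lambda=\lambda(d)$ so that a closed ball of radius $4r$ can be partitioned into
$\lambda$ sets of diameter less than $r$.

\noindent\textbf{Algorithm: }
Put $Y_x(r):=\{y\in S:|x-y|\ge r\}$ for $r>0$.
\begin{enumerate}
\item[(1)] Run $J:=\lceil144\,\varepsilon^{-2}H_{n-1}\ln n\rceil$ rounds.
\item[(2)] Let $\rho_x$ be the largest distance $r$ from $x$ to another point for which
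$N(x,Y_x(r))\ge\bar N$, or 0 if there is none.
\item[(3)] For each pair $\{A,B\}$ in the decomposition of $S$, choose $a\in A$ and $b\in B$
maximizing $\rho$. Link them if $|a-b|\le2\min\{\rho_a,\rho_b\}$.
\item[(4)] Return the components of the graph of links.
\end{enumerate}
Step (2) selects an order statistic of the distances from $x$ to its partners, and the
maximizers in (3) are found in one pass up the tree. So step (1), at $O_d(Jn\log n)$, dominates
the time. Assume the conclusion of Lemma \ref{l:tests} for the $n(n-1)$ pairs $(x,Y_x(|x-v|))$.

\noindent\textbf{Strong pairs are connected: }
Lemma \ref{l:basic}(b) gives $c_{x,v}\le w(x,Y_x(|x-v|))$. So an edge at level
$(1+\varepsilon)T$ satisfies $|x-v|\le\min\{\rho_x,\rho_v\}$. We show, by induction on $|x-v|$,
that any two points satisfying this inequality are connected by links.

Take the pair $\{A,B\}$ with $x\in A$ and $v\in B$, and its chosen points $a,b$. Then
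$|a-b|\le2|x-v|\le2\min\{\rho_a,\rho_b\}$, so $a$ and $b$ are linked. Either $x=a$, or
$|x-a|<|x-v|\le\rho_x\le\rho_a$ and induction connects $x$ to $a$. Likewise $v$ is connected to $b$.

\noindent\textbf{Links are nearly strong: }
Suppose $a$ and $b$ are linked. Then $\rho_a>0$, so $w(a,Y_a(\rho_a))>(1-\varepsilon)T$.
Every $y$ with $|a-y|>4\rho_a\ge2|a-b|$ lies outside $U_{a,b}$. The points with
$\rho_a\le|a-y|\le4\rho_a$ split into $\lambda$ sets $Z$ of diameter less than $\rho_a$.
For $y\in Z$ we have $Z\subseteq U_{a,y}$, so $w(a,Z)\le1$. By Lemma \ref{l:basic}(b),
$c_{a,b}>(1-\varepsilon)T-\lambda$. The same holds for $c_{b,a}$.

\noindent\textbf{Size of the threshold: }
Scale $S$ so that its smallest distance is 2, and put $I:=\lceil\log_2\Phi\rceil+1$.
Let $\beta_i(x)$ count the points at distance at most $2^i$ from $x$, so that $\beta_0=1$ and
$\beta_I=n$. If $2^i<|x-y|\le2^{i+1}$, then $u_{x,y}\le\beta_{i+2}(x)$. Therefore
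\[
\sum_x\sum_{i=0}^{I-1}\frac{\beta_{i+1}(x)-\beta_i(x)}{\beta_{i+2}(x)}\le2nT.
\]
The sum of $1/\beta_i(x)$ over any set of diameter less than $2^i$ is at most 1, so
\[
\sum_x\frac{\beta_{i+2}(x)}{\beta_i(x)}
=\sum_y\ \sum_{x:\,|x-y|\le2^{i+2}}\frac1{\beta_i(x)}\le\lambda n.
\]
Using $\ln g\le\sqrt{g-1}$ for $g\ge1$, and then the Cauchy--Schwarz inequality,
\[
n\ln n\le\sum_x\sum_{i=0}^{I-1}\sqrt{\frac{\beta_{i+1}(x)-\beta_i(x)}{\beta_i(x)}}
\le\sqrt{2nT\cdot\lambda nI}.
\]
This gives (\ref{e:spread}).\qed

\section{Conclusions and future work}
Each doubling of the neighborhood size raises the largest possible contribution of friends
to $T$ by $1/4$. This fixes the size beyond which random strangers decide every edge for
\pannld. Theorem \ref{t:matchings} removes that bias by consulting a few true strangers at each
scale, with $O(\varepsilon^{-2}\log^2n)$ partners per object.

Two questions remain. When $n$ is not a power of two, we have determined the maximum of $T$
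only to within $3/4$, and we do not know whether some binary hierarchy always attains it.
We also do not know whether the additive term $\lambda$ in Corollary \ref{c:clustering} can be
removed for all point sets, while keeping near-linear time.

\appendix

\section{Mean reciprocal of a relegated focus size}\label{s:appendix}

We prove (\ref{e:phi}). By definition $\phi_n(m)=\int_0^1\E[1/(m+Z_t)]\,dt$, where $Z_t$ is
Binomial$(n-m,1-t^2)$. For $0\le\alpha<1$ put
\[
\psi(\alpha):=\int_0^1\frac{dt}{1-\alpha t^2}=\sum_{k\ge0}\frac{\alpha^k}{2k+1}.
\]
Comparison of power series shows that
\begin{equation}\label{e:psi}
\psi(\alpha)-\frac12\ln\frac1{1-\alpha}
=1-\sum_{k\ge1}\Big(\frac1{2k}-\frac1{2k+1}\Big)\alpha^k\ \in\ [\ln2,\,1].
\end{equation}
Since $m+\E[Z_t]=n-(n-m)t^2$, Jensen's inequality gives $n\phi_n(m)\ge\psi(1-m/n)$.
With (\ref{e:psi}), this is the lower bound.

For $0\le y\le1$ we have $y\le e^{-(1-y)}$ and $\E[y^{Z_t}]\le e^{-(1-y)\E[Z_t]}$. Hence
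\[
\E\Big[\frac1{m+Z_t}\Big]=\int_0^1y^{m-1}\E[y^{Z_t}]\,dy
\le\frac1{m-1+\E[Z_t]}=\frac1{n-1-(n-m)t^2}.
\]
So $(n-1)\phi_n(m)\le\psi\big(\frac{n-m}{n-1}\big)$, and (\ref{e:psi}) gives the upper bound.\qed

\textbf{Remark: }The approximation to $\phi_n(m)$ recommended in \cite{bddp} equals
$\psi(1-m/n)/n$. It also satisfies (\ref{e:phi}), so Theorem \ref{t:critical} holds for that
version of \pannld\ too.

\end{document}
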